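# Which Classes Should Be Labeled? Minimax Label Allocation for Distribution-Free Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk rewriting exploits unlabeled data without distributional assumptions, and its benefit depends on how many labeled examples each class has. We ask how a budget of $N$ labels should be divided among the classes. We answer the question exactly, to first order, for norm-bounded linear models of arbitrary dimension under the cross-entropy, squared and related losses. The minimax excess risk over all adaptive labeling strategies and all learners with output in the model is $(1+o(1))\varphi^{-5/2}BF(\theta)/\sqrt N$. Here $\varphi$ is the golden ratio, $B$ is the norm bound, and $F(\theta)$ is the mean distance from the one-hot label to its geometric median. The optimal allocation depends only on the class prior $\theta$. It gives no labels to the largest class once the prior of that class passes an explicit threshold between $\sqrt2-1$ and $1/2$. We also show that the data-free risk of Hirose, Irobe and Kanamori yields an asymptotically minimax learner for every allocation, without the equal covariance assumption under which it was derived.

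## 1 Introduction

Labeled data are often collected class by class. A study recruits cases and controls separately, or an engineer records examples of each type of fault. Unlabeled data from the whole population are usually much cheaper. A user of semi-supervised learning (SSL) in this setting must decide how many examples of each class to collect, and then how to combine them with the unlabeled data.

**Risk Rewriting.** The second decision is addressed by rewriting the risk in terms of the available distributions. Positive-unlabeled (PU) learning removes one class from the risk (du Plessis et al., 2014; see Xu et al., 2017, for the multiclass case). PNU learning mixes such a risk with the supervised one (Sakai et al., 2017). Hirose et al. (2026) described all linear unbiased rewrites for $k$ classes and minimized their variance at a fixed classifier. They also derived a closed-form *data-free* rewrite by assuming that the loss vector has the same covariance in every class.

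**Choosing the Sample Sizes.** The first decision has been studied empirically for supervised learning, both with fixed class ratios (Weiss and Provost, 2003) and as active class selection (Lomasky et al., 2007). Niu et al. (2016) compared PU and supervised learning through upper bounds on their errors. Exact answers are classical for estimating means and linear parameters (Neyman, 1934; Elfving, 1952; Sagnol, 2011), and Harding et al. (2026) gave minimax sampling plans for means from biased sources. For the agnostic excess risk of norm-bounded linear models, the dimension-free order $N^{-1/2}$ is known (e.g., Shamir, 2015). Allocations with different fixed proportions all share this order, so comparing them requires the leading constant. The sharp constants we know of concern well-specified Gaussian models (Pinsker, 1980; Dicker, 2016).

**Open Problems.** Hirose et al. observe that their variance reduction is large when the sample sizes are out of proportion to the priors. They treat these sizes as given, which leaves open which imbalance one should choose. They also report that the data-free method performs well on data whose class covariances are far from equal, so its optimality may not depend on that assumption. We settle both points.

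Our contributions are the following.

- We determine the minimax excess risk, with its leading constant, for every allocation. It is attained by a learner that sees the data only through the data-free risk. No condition on the covariances is needed.
- We determine the minimax excess risk under a label budget, including adaptive strategies. The optimal allocation is given by a geometric median, and we find exactly when it leaves a class unlabeled. With two classes of unequal priors, every label should go to the rarer class.
- We introduce a shrinkage step that attains the constant $\varphi^{-5/2}\approx0.3003$. We also show that a convex program attains the constant $1/2$ at every labeled sample size when the marginal is known.

## 2 Problem setting

The input space is the unit ball of $\mathbb R^d$, where $d$ is arbitrary. There are $k\ge2$ classes with known priors $\theta_m>0$ and unknown distributions $p_m$. The marginal is $p=\sum_m\theta_mp_m$. A learner receives $n_U$ independent unlabeled points from $p$, and $n_U=\infty$ means that it knows $p$.

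We consider two ways of obtaining labeled data.

- Under a *fixed allocation* $\boldsymbol n=(n_1,\dots,n_k)$, the learner receives a sample $\mathcal X_m$ of $n_m$ independent points from each $p_m$. We allow at most one $n_m$ to be zero.
- Under a *budget* $N$, the learner names a class $N$ times and receives a fresh point from that class each time. Its choices may be randomized and may depend on everything it has seen.

**Risk Definitions.** Scores lie in a space $Z$, which is either $\mathbb R^k$ or $\mathbf 1^\perp=\{z:\sum_jz_j=0\}$.

**Assumption 1 (Loss).** *The loss is $l(z,m)=A(z)-z_m+b_m$, where the $b_m$ are constants and $A:Z\to\mathbb R$ is twice continuously differentiable with positive definite Hessian.*

This covers the squared loss $\frac12\|z-e_m\|^2$ on $\mathbb R^k$, where $e_m$ is the $m$-th basis vector. It covers the softmax cross-entropy on $\mathbf 1^\perp$; centering the scores does not change that loss. Adding a fixed offset to the scores, such as $\log\theta$, preserves the assumption.

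The model is
$$\mathcal G=\{U:\mathbb R^d\to Z\ \text{linear},\ \|U\|\le B\},$$
with the Frobenius norm and inner product. The risk is $R(U)=\sum_m\theta_m\mathbb E_{p_m}l(Ux,m)$. The minimax excess risk is
$$\inf_{\text{learner}}\ \sup_{d,\,p_1,\dots,p_k}\ \Big(\mathbb E R(\hat U)-\min_{U\in\mathcal G}R(U)\Big),$$
where the learner outputs $\hat U\in\mathcal G$. We denote it by $\mathcal E^*(\boldsymbol n)$ under a fixed allocation and by $\mathcal E^*_N$ under a budget. In all limits, $k$, $\theta$, $B$ and the loss are fixed.

### 2.1 Revisiting the Data-Free Risk

Let $q$ be the empirical distribution of the unlabeled data, with $q=p$ if $n_U=\infty$. For $\lambda\in\mathbb R^k$ put $h_\lambda(z)=\sum_j\lambda_jl(z,j)$. The unbiased risks of Hirose et al. are
$$\hat R(U)=\sum_{m}\frac{\theta_m}{n_m}\sum_{x\in\mathcal X_m}\big[l(Ux,m)-h_\lambda(Ux)\big]+\mathbb E_q\,h_\lambda(Ux),\tag{1}$$
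where their parameter is $a_j=\theta_j(1-\lambda_j)$. Their data-free choice is
$$\lambda_m=w_m/W,\qquad w_m=\theta_m^2/n_m,\qquad W=\textstyle\sum_m w_m .$$
If $n_m=0$, we take the limit $\lambda=e_m$, and class $m$ drops out of (1). From now on $\hat R$ denotes the data-free risk.

Since $\sum_j\lambda_j=1$, the function $A$ cancels from the labeled terms. Hence $\hat R$ is convex, and the labeled data enter it only through their class means $\bar x_m$. The same cancellation underlies convex PU learning (du Plessis et al., 2015) and loss factorization (Patrini et al., 2016).

The data-free $\lambda$ is the minimizer in
$$\sigma(\boldsymbol n)^2:=\min_{\lambda}\sum_{m}\frac{\theta_m^2\|e_m-\lambda\|^2}{n_m},\tag{2}$$
with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. If all $n_m>0$, then $\sigma(\boldsymbol n)^2=W-\sum_mw_m^2/W$. This is proportional to the minimum variance in Theorems 3 and 4 of Hirose et al. under their covariance assumptions. In our results it is simply a function of $\theta$ and $\boldsymbol n$.

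## 3 Proposed allocation: the geometric median of the labels

In this section we minimize $\sigma(\boldsymbol n)$ under a budget. Section 4 shows that this is the right criterion for learning. All proofs are in the Appendix.

### 3.1 Optimal proportions

Define
$$F(\theta):=\min_{\lambda\in\mathbb R^k}\sum_m\theta_m\|e_m-\lambda\|,\qquad \nu_m^*:=\frac{\theta_m\|e_m-\lambda^*\|}{F(\theta)},$$
where $\lambda^*$ is a minimizer, that is, a geometric median of the one-hot label. We call $k=2$, $\theta_1=\theta_2$ the *tied case*.

**Theorem 1 (Optimal allocation).** *Every allocation of at most $N$ labels has $N\sigma(\boldsymbol n)^2\ge F(\theta)^2$. The allocation $n_m=\lfloor N\nu^*_m\rfloor$ has $N\sigma(\boldsymbol n)^2\to F(\theta)^2$. Outside the tied case, $\lambda^*$ is unique, and $N\sigma(\boldsymbol n)^2\to F(\theta)^2$ forces $\boldsymbol n/N\to\nu^*$.*

The reduction to a sum of norms is the classical one of optimal design (Elfving, 1952; Sagnol, 2011). Here it has a simple interpretation. For a given $\lambda$, Neyman allocation sets $n_m\propto\theta_m\|e_m-\lambda\|$. The data-free rule then returns $\lambda'_m\propto\theta_m/\|e_m-\lambda\|$. Alternating the two is the iteration of Weiszfeld (1937) for the geometric median.

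### 3.2 When a class should receive no labels

**Theorem 2 (Unlabeled class).** *Outside the tied case, $\nu^*_m=0$ if and only if*
$$2\theta_m^2\ \ge\ (1-\theta_m)^2+\sum_{j\ne m}\theta_j^2.\tag{3}$$
*In that case $F(\theta)=\sqrt2(1-\theta_m)$ and $\nu_j^*=\theta_j/(1-\theta_m)$ for $j\neq m$. Condition (3) holds if $\theta_m\ge1/2$ and fails if $\theta_m\le\sqrt2-1$.*

This is the vertex criterion for geometric medians (Kuhn, 1973), applied to the simplex. If the other classes have equal priors, the threshold is about $0.464$ for $k=3$ and $0.427$ for $k=10$.

## 4 Relationship between the allocation and the minimax excess risk

### 4.1 Exact minimax excess risk

Let $\varphi=(1+\sqrt5)/2$.

**Theorem 3 (Fixed allocation).** *Under Assumption 1, as $\sigma(\boldsymbol n)\to0$ and $n_U\,\sigma(\boldsymbol n)^2\to\infty$,*
$$\mathcal E^*(\boldsymbol n)=(1+o(1))\,\varphi^{-5/2}\,B\,\sigma(\boldsymbol n).$$

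The sample sizes may grow at different rates, and one of them may be zero. The lower bound applies to every learner. Thus neither estimated covariances, nonlinear rewrites nor pseudo-labels can improve on the data-free risk in the leading term of the worst case.

**Theorem 4 (Label budget).** *Under Assumption 1, as $N\to\infty$ and $n_U/N\to\infty$,*
$$\mathcal E^*_N=(1+o(1))\,\varphi^{-5/2}\,\frac{B\,F(\theta)}{\sqrt N}.$$
*This value is attained with the fixed allocation $n_m=\lfloor N\nu_m^*\rfloor$.*

Neither the value nor the allocation depends on which loss in Assumption 1 is used. Choosing the classes adaptively does not improve the leading term. By Theorems 1 and 3, outside the tied case every other vector of proportions is strictly worse, whatever learner is used with it.

### 4.2 A minimax learner

The learner first computes a ridge solution and then shrinks it further, most strongly in directions of low curvature. Put $\beta=\varphi^{-5/2}\sigma(\boldsymbol n)/B$. For $\gamma\ge0$, let
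$$V_\gamma=\operatorname*{argmin}_{V:\mathbb R^d\to Z}\Big\{\hat R(V)+\frac{\beta+\gamma}2\|V\|^2\Big\}.$$
Let $H_{V,U}=2\int_0^1(1-t)\,\nabla^2\hat R(V+t(U-V))\,dt$ be the averaged Hessian in Taylor's formula at $V$. The learner outputs $\hat U$ from a pair $(\hat U,\gamma)$ that solves
$$\hat U=(I+S)^{-1}V_\gamma,\qquad S=\sqrt\beta\,\big(H_{V_\gamma,\hat U}+\beta+\gamma\big)^{-1/2},\qquad \|\hat U\|\le B,\qquad \gamma\,(B-\|\hat U\|)=0.\tag{4}$$

**Theorem 5 (Generalization bound).** *System (4) always has a solution. Under the conditions of Theorem 3, uniformly over $d$ and $p_1,\dots,p_k$,*
$$\mathbb ER(\hat U)-\min_{\mathcal G}R\le(1+o(1))\,\varphi^{-5/2}B\,\sigma(\boldsymbol n).$$

The golden ratio enters through
$$\max_{0\le s\le1}\frac{s^2(1-s)}{1+s}=\varphi^{-5},\tag{5}$$
where the first-order condition $s^2+s=1$ gives $s=1/\varphi$.

### 4.3 Comparison with PNU and supervised learning

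For $k=2$, (2) becomes $\sigma(\boldsymbol n)^{2}=2/(n_1/\theta_1^2+n_2/\theta_2^2)$. By Theorem 3, one label from class 1 is therefore worth $(\theta_2/\theta_1)^2$ labels from class 2. If the priors differ, PU learning from the rarer class has a smaller minimax constant than any fixed allocation that spends a positive fraction of the budget on the other class.

The next theorem gives a baseline without unlabeled data.

**Theorem 6 (No unlabeled data).** *Under Assumption 1, if $n_U=0$, then*
$$\mathcal E_N^*\ge(1-o(1))\,\varphi^{-5/2}\frac{BF_0}{\sqrt N},\qquad F_0:=\sum_m\theta_m\|\nabla_zl(0,m)\|.$$

For the cross-entropy, $F_0=\sum_m\theta_m\|e_m-\mathbf 1/k\|=\sqrt{1-1/k}$. The gradient of the median objective at $\mathbf 1/k$ is proportional to $\mathbf 1/k-\theta$. Hence $F(\theta)<F_0$, and unlabeled data strictly help, whenever the prior is not uniform. With the offset $\log\theta$, we get $F_0=\sum_m\theta_m\|e_m-\theta\|$, in which the mean label takes the place of the median.

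Table 1 evaluates $N\sigma(\boldsymbol n)^2$, which is proportional to the number of labels needed for a given small minimax excess risk. The last column is $F_0^2$ for the cross-entropy without offset.

**Table 1.** Relative label cost, computed from the formulas above.

| Prior $\theta$ | Median allocation | Equal $n_m$ | $n_m\propto\theta_m$ | No unlabeled data |
|---|---|---|---|---|
| $(0.9,0.1)$ | 0.020 | 0.040 | 0.180 | $\ge1/2$ |
| $(0.8,0.1,0.1)$ | 0.080 | 0.117 | 0.340 | $\ge2/3$ |
| $(0.5,0.3,0.1,0.1)$ | 0.500 | 0.653 | 0.640 | $\ge3/4$ |

For the squared loss centered at the prior, the requirement $\hat U\in\mathcal G$ can be dropped.

**Theorem 7 (Arbitrary predictors).** *For $l(z,m)=\frac12\|\theta+z-e_m\|^2$, Theorems 3 and 4 remain true if the learner may output any function of $x$.*

### 4.4 Practical implementation

For the squared loss the Hessian is constant, and (4) is a search over the scalar $\gamma$. For the cross-entropy we prove only that a solution exists. The following convex program is a simpler alternative with a finite-sample guarantee.

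**Theorem 8 (Convex method).** *Under Assumption 1, let $n_U=\infty$, and let $\hat U$ minimize $\hat R(U)+\frac{\sigma(\boldsymbol n)}{2B}\|U\|^2$ over $\mathcal G$. Then, for every allocation and all distributions,*
$$\mathbb ER(\hat U)-\min_{\mathcal G}R\le\tfrac12B\,\sigma(\boldsymbol n).$$

With the median allocation, this method asymptotically needs at most $\varphi^5/4\approx2.77$ times the minimax number of labels. It uses no validation data.

## 5 Conclusions

We found the optimal division of a label budget for distribution-free SSL with norm-bounded linear models. The geometric median of the one-hot label determines the allocation, and the data-free risk suffices for minimax learning under any allocation.

These are worst-case, first-order results with $k$, $\theta$ and $B$ fixed. The hardest distributions spread a weak signal over many features, and on an easier distribution an adaptive allocation may do better. We have not determined the constant when $n_U$ is comparable to $N$.

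---

# Appendix

## A Omitted Proofs

Throughout, $C$ denotes constants that depend only on $k,\theta,B$ and the loss. Fix $0<\kappa\le K$ such that $\kappa I\preceq\nabla^2A(z)\preceq KI$ for $\|z\|\le2B$.

We first record three facts about the data-free risk. Write $\sigma=\sigma(\boldsymbol n)$ and
$$\xi=\sum_{m:n_m>0}\theta_m(e_m-\lambda)(\bar x_m-\mathbb E_{p_m}x)^\top,\qquad \bar R(U)=R(U)+(\mathbb E_q-\mathbb E_p)\,h_\lambda(Ux).$$
The matrix $\xi$ has mean zero and columns in $\mathbf 1^\perp\subseteq Z$. We have
$$\hat R(U)=\bar R(U)-\langle\xi,U\rangle,\qquad \mathbb E\|\xi\|^2\le\sigma^2,\qquad w_m\|e_m-\lambda\|\le\sqrt2\,\sigma^2\ \text{ if }n_m>0.\tag{6}$$
The first holds because $l(z,m)-h_\lambda(z)=-\langle e_m-\lambda,z\rangle+\text{const}$. The second follows from independence and $\|x\|\le1$. For the third, if all $n_j>0$, use $\|e_m-\lambda\|\le\sqrt2(1-\lambda_m)$ and $\sigma^2=\sum_jw_j(1-\lambda_j)$. If $n_i=0$, use $\sigma^2=2\sum_{j\ne i}w_j$.

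### Proof of Theorems 1 and 2

Write $r_m(\lambda)=\|e_m-\lambda\|$ and $F=F(\theta)$. Every median lies in the probability simplex, because projecting an outside point onto it strictly decreases each $r_m$.

If two distinct medians exist, then each $r_m$ is affine on the segment between them. All $e_m$ then lie on one line, so $k=2$. For $k=2$ the objective on the simplex is $\sqrt2(\theta_1\lambda_2+\theta_2\lambda_1)$, whose minimizer is unique unless $\theta_1=\theta_2$.

For nonnegative $\nu$ with $\sum_m\nu_m\le1$, the Cauchy–Schwarz inequality gives
$$\sum_m\frac{\theta_m^2r_m(\lambda)^2}{\nu_m}\ge\Big(\sum_m\theta_mr_m(\lambda)\Big)^2\ge F^2.\tag{7}$$
Equality holds throughout exactly when $\lambda$ is a median and $\nu_m=\theta_mr_m(\lambda)/F$. Taking $\nu=\boldsymbol n/N$ gives the lower bound. Inserting $\lambda^*$ into (2) shows that $n_m=\lfloor N\nu_m^*\rfloor$ attains it in the limit.

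The left side of (7) is lower semicontinuous in $(\nu,\lambda)$. If $N\sigma^2\to F^2$, every limit point of $(\boldsymbol n/N,\lambda)$ therefore gives equality. This proves Theorem 1.

For Theorem 2, put $v(\lambda)=\sum_{j:r_j(\lambda)>0}\theta_j(e_j-\lambda)/r_j(\lambda)$. The subgradient condition for $\lambda$ to be a median is
$$v(\lambda)=0\ \text{ if $\lambda$ is not a vertex},\qquad \|v(e_m)\|\le\theta_m\ \text{ if }\lambda=e_m.\tag{8}$$
Now $\nu_m^*=0$ means $\lambda^*=e_m$, and $2\|v(e_m)\|^2=(1-\theta_m)^2+\sum_{j\ne m}\theta_j^2$. This gives (3). The remaining claims follow from $r_j(e_m)=\sqrt2$ for $j\ne m$ and $0<\sum_{j\ne m}\theta_j^2\le(1-\theta_m)^2$. ∎

### Proof of Theorem 5

**Step 1: Existence.** Let $g_0=\|\nabla\hat R(0)\|$ and $\Gamma=g_0/B+1$. The map $\gamma\mapsto V_\gamma$ is continuous, and convexity gives $\|V_\gamma\|\le g_0/(\beta+\gamma)$. Consider
$$(U,\gamma)\mapsto\Big((I+S)^{-1}V_\gamma,\ \operatorname{clip}_{[0,\Gamma]}(\gamma+\|U\|-B)\Big),$$
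where $S$ is formed as in (4) with $U$ in place of $\hat U$. This is a continuous map of $\{\|U\|\le g_0/\beta\}\times[0,\Gamma]$ to itself. By Brouwer's theorem it has a fixed point.

A fixed point cannot have $\gamma=\Gamma$, since then $\|U\|\le\|V_\Gamma\|<B$. If $0<\gamma<\Gamma$, then $\|U\|=B$. If $\gamma=0$, then $\|U\|\le B$. Hence (4) holds. Taking the lexicographically smallest fixed point makes the learner measurable.

**Step 2: Basic inequalities.** Condition on the unlabeled data, so that $\bar R$ is deterministic. Let $U^*$ minimize $\bar R$ over $\mathcal G$. Then $\nabla\bar R(U^*)=-\gamma^*U^*$ for some $\gamma^*\ge0$ with $\gamma^*(B-\|U^*\|)=0$. Write
$$V=V_\gamma,\quad\alpha=\beta+\gamma,\quad\Delta=V-U^*,\quad\zeta=\xi/\beta,\quad\mathcal E=\bar R(\hat U)-\bar R(U^*).$$
By (6), $\mathbb E\|\zeta\|^2\le\varphi^5B^2$. Since $V=(I+S)\hat U$ and $0\preceq S\preceq I$, we have $\|V\|\le2B$.

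We use four operators:
$$H_0=\nabla^2\hat R(U^*),\qquad H_1=H_{V,\hat U},\qquad H_2=H_{V,U^*},\qquad H_3=\int_0^1\nabla^2\hat R(U^*+t\Delta)\,dt.$$
The operator $H_0$ is deterministic, because $\nabla^2\hat R=\nabla^2\bar R$. Each has the form
$$\langle Y,H_iY'\rangle=\mathbb E_q\langle Yx,J_i(x)Y'x\rangle,$$
where $J_i(x)$ is an average of $\nabla^2A$ over points in the convex hull of $U^*x$, $\hat Ux$ and $Vx$. In particular $\kappa I\preceq J_i(x)\preceq KI$. Put
$$T_i=\beta(H_i+\beta)^{-1},\qquad S_i=\sqrt\beta\,(H_i+\alpha)^{-1/2},\qquad D_i=S_i(I+S_i)^{-1}.$$
Thus $S=S_1$ and $\hat U=V-D_1V$.

Let $\hat R_\gamma=\hat R+\frac\gamma2\|\cdot\|^2$. We have $\nabla\hat R_\gamma(V)=-\beta V$, $\hat U-V=-S\hat U$ and $S(H_1+\gamma)S=\beta(I-S^2)$. Taylor's formula at $V$ gives
$$\hat R_\gamma(\hat U)=\hat R_\gamma(V)+\beta\big\langle\hat U,\big[S+S^2+\tfrac12(I-S^2)\big]\hat U\big\rangle=\hat R(V)+\frac\alpha2\|V\|^2.$$
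Since $V$ minimizes $\hat R+\frac\alpha2\|\cdot\|^2$, the right side equals
$$\hat R(U^*)+\frac\alpha2\|U^*\|^2-\frac12\langle\Delta,(H_2+\alpha)\Delta\rangle.$$
Using $\gamma\|\hat U\|^2=\gamma B^2$, $\|U^*\|\le B$ and (6), we obtain
$$\mathcal E\le\frac\beta2B^2-\frac12\langle\Delta,(H_2+\alpha)\Delta\rangle+\langle\xi,\hat U-U^*\rangle.\tag{9}$$
In particular $0\le\mathcal E/\beta\le B^2/2+2B\|\zeta\|$.

If $\gamma^*>0$, then $\|U^*\|=B\ge\|\hat U\|$, so $\langle U^*,U^*-\hat U\rangle\ge\frac12\|\hat U-U^*\|^2$. Taylor's formula at $U^*$ therefore gives
$$2\mathcal E\ge\kappa\,\mathbb E_q\|(\hat U-U^*)x\|^2+\gamma^*\|\hat U-U^*\|^2.$$
Together with (9), this yields
$$\kappa\,\mathbb E_q\|(\hat U-U^*)x\|^2+\kappa\,\mathbb E_q\|\Delta x\|^2+\gamma^*\|\hat U-U^*\|^2\le\beta\,(B^2+4B\|\zeta\|).\tag{10}$$

Next substitute $\hat U-U^*=\Delta-D_1V$ in (9) and complete the square in $\Delta$:
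$$\frac{\mathcal E}\beta\le\frac{B^2}2+\frac12\langle\zeta,S_2^2\zeta\rangle-\langle D_1\zeta,V\rangle.\tag{11}$$
Finally, subtracting the optimality conditions of $V$ and $U^*$ gives $(H_3+\alpha)\Delta=\xi+(\gamma^*-\alpha)U^*$. Equivalently,
$$V=U^*+S_3^2(\zeta+cU^*),\qquad c=(\gamma^*-\alpha)/\beta.\tag{12}$$

**Step 3: Moment bounds for the noise.** In Steps 3 to 5, consider any sequence of problems and of distributions $q$ with $\sigma\to0$ and
$$\|\mathbb E_qxx^\top-\mathbb E_pxx^\top\|_{\rm op}\le\beta.\tag{13}$$
For a deterministic matrix $Y$, the inequality $p_m\le p/\theta_m$ and (13) give
$$\operatorname{Var}\langle\zeta,Y\rangle\le\beta^{-2}\sum_{m:n_m>0}w_m\|e_m-\lambda\|^2\,\mathbb E_{p_m}\|Yx\|^2\le C\,\mathbb E_p\|Yx\|^2\le C\langle Y,(H_0+\beta)Y\rangle.$$
Take $Y=T_0^jY_0$ with $j\ge1$ and $\|Y_0\|\le1$. The last inner product equals $\beta\langle Y_0,T_0^{2j-1}Y_0\rangle\le\beta$.

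So $\langle T_0^j\zeta,Y_0\rangle$ is a sum of independent centered variables with total variance at most $C\beta$. By the third part of (6), each summand is at most $C\beta$ in absolute value. A sum with variance $v$ and summands bounded by $b$ has fourth moment at most $3v^2+b^2v$. Hence
$$\mathbb E\langle T_0^j\zeta,Y_0\rangle^4\le C\beta^2.$$

Apply this with $Y_0=U^*/B$. Apply it also with $Y_0=ux^\top$, where $u$ ranges over an orthonormal basis of $Z$, and integrate over $x\sim q$. For every $j\ge1$ we get
$$\langle T_0^j\zeta,U^*\rangle=o_P(1),\qquad \big(\mathbb E_q\|(T_0^j\zeta)x\|^4\big)^{1/4}=O_P(\sqrt\beta).\tag{14}$$

**Step 4: Replacing the random Hessians.** By (10), $(\hat U-U^*)x$ and $\Delta x$ tend to zero in $L^2(q)$, in probability. The function $\nabla^2A$ is bounded and uniformly continuous on the ball of radius $2B$. Therefore
$$\eta_i:=\big(\mathbb E_q\|J_i(x)-J_0(x)\|_{\rm op}^4\big)^{1/4}=o_P(1).$$

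We have $T_i-T_0=(H_i+\beta)^{-1}(H_0-H_i)T_0$. For $\|Y\|\le1$, the matrix $Y'=(H_i+\beta)^{-1}Y$ satisfies $\kappa\,\mathbb E_q\|Y'x\|^2\le\langle Y',H_iY'\rangle\le1/\beta$. Hölder's inequality with exponents $(2,4,4)$ and (14) now give, for every $j\ge0$,
$$\|(T_i-T_0)T_0^j\zeta\|\le(\kappa\beta)^{-1/2}\,\eta_i\,\big(\mathbb E_q\|(T_0^{j+1}\zeta)x\|^4\big)^{1/4}=o_P(1).$$
Since $T_i^r-T_0^r=\sum_{u=0}^{r-1}T_i^{r-1-u}(T_i-T_0)T_0^u$ and $\|T_i\|_{\rm op}\le1$, it follows that $\|(T_i^r-T_0^r)T_0^j\zeta\|=o_P(1)$ for all $r,j\ge0$.

Fix $\tau_0\ge\varphi^5$, and let $f,g$ be continuous on $[0,1]\times[0,\tau_0]$. Approximate them uniformly by polynomials and use $\|\zeta\|=O_P(1)$. This gives
$$\sup_{0\le\tau\le\tau_0}\big\|\big(f(T_i,\tau)-f(T_0,\tau)\big)\,g(T_0,\tau)\,\zeta\big\|=o_P(1).\tag{15}$$
If $g(0,\tau)=0$ for all $\tau$, the polynomials can be taken divisible by their first variable. Then (14) gives
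$$\sup_{0\le\tau\le\tau_0}|\langle g(T_0,\tau)\zeta,U^*\rangle|=o_P(1).\tag{16}$$

**Step 5: The constant.** Define
$$X=\Big(\frac{\mathcal E}\beta-\frac{B^2}2-\frac{\varphi^{-5}}2\|\zeta\|^2\Big)_+.$$
We claim that $\mathbb EX\to0$. Since $X\le2B\|\zeta\|$, the variables $X$ are uniformly integrable. By passing to subsequences, we may assume that $\gamma^*/\beta$ either tends to infinity or is bounded.

In the first case, (10) gives $\|\hat U-U^*\|=o_P(1)$. Then (9) gives $X=o_P(1)$, and the claim follows.

In the second case, put $\tau=\gamma/\beta$. On the event $\tau>\tau_0$ we have $\|S_i\|_{\rm op}\le\tau_0^{-1/2}$, so (11) gives $X\le2B\|\zeta\|/\sqrt{\tau_0}$.

On the event $\tau\le\tau_0$, the number $c$ in (12) is bounded. Also $S_i=s(T_i,\tau)$ with $s(t,\tau)=\sqrt{t/(1+\tau t)}$, which is continuous and vanishes at $t=0$. By (15), $\langle\zeta,S_2^2\zeta\rangle=\langle\zeta,S_0^2\zeta\rangle+o_P(1)$. By (12), (15) and (16),
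$$\begin{aligned}\langle D_1\zeta,V\rangle&=\langle D_0\zeta,V\rangle+o_P(1)\\&=\langle D_0\zeta,U^*\rangle+\langle S_3^2D_0\zeta,\ \zeta+cU^*\rangle+o_P(1)\\&=\langle S_0^2D_0\zeta,\zeta\rangle+o_P(1).\end{aligned}$$
Substituting these into (11) gives
$$\frac{\mathcal E}\beta\le\frac{B^2}2+\frac12\big\langle\zeta,\,S_0^2(I-S_0)(I+S_0)^{-1}\zeta\big\rangle+o_P(1).$$
By (5), $X=o_P(1)$ on this event. Hence $\limsup\mathbb EX\le C/\sqrt{\tau_0}$, and the claim follows because $\tau_0$ is arbitrary.

Since $\mathbb E\|\zeta\|^2\le\varphi^5B^2$, we conclude that
$$\mathbb E\,\mathcal E\le\beta\,(B^2+o(1))=(1+o(1))\,\varphi^{-5/2}B\sigma.$$
The sequence of problems was arbitrary, so this bound is uniform subject to (13).

**Step 6: Finite unlabeled samples.** If $n_U=\infty$, then $\bar R=R$ and the proof is complete. Otherwise, (13) fails with probability at most $1/(n_U\beta^2)\to0$, by Chebyshev's inequality for the Frobenius norm. Given any unlabeled sample, (9) bounds the conditional mean of $\mathcal E$ by $C\sigma$. The failure event thus contributes $o(\sigma)$.

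It remains to compare $\bar R$ with $R$. We have
$$R(\hat U)-\min_{\mathcal G}R\le\mathcal E+\sup_{\mathcal G}(R-\bar R)+\sup_{\mathcal G}(\bar R-R).$$
The vector contraction inequality (Maurer, 2016) states that, for an $L_0$-Lipschitz function $h$ and independent random signs,
$$\mathbb E\sup_{U\in\mathcal G}\sum_i\epsilon_ih(Ux_i)\le\sqrt2L_0\,\mathbb E\sup_{U\in\mathcal G}\sum_{i,j}\epsilon_{ij}(Ux_i)_j.$$
For $n_U$ points in the unit ball, the right side is at most $\sqrt2L_0B\sqrt{kn_U}$. The function $h_\lambda$ is $C$-Lipschitz on the ball of radius $B$. By symmetrization, each of the two suprema has mean at most $C/\sqrt{n_U}=o(\sigma)$. ∎

### A lower bound for adaptive sampling

Let $L$ be the $k\times k$ matrix with columns $Le_m=-\nabla_zl(0,m)\in Z$. By Assumption 1, $Lv=v$ for all $v\in\mathbf 1^\perp$.

The next proof uses a nearly Gaussian prior on many coordinates, as in Pinsker (1980), and the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

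**Lemma 1.** *Consider a sequence of numbers $\sigma\to0$, learners, and uniformly bounded positive semidefinite matrices $M$ with $\operatorname{tr}(LML^\top)=1$. Suppose that the possibly random class counts always satisfy*
$$\sum_mn_m\frac{\|LMe_m\|^2}{\theta_m^2}\le\frac1{\sigma^2}.\tag{17}$$
*Suppose also that $M\mathbf 1=0$ or $n_U=0$. Then the worst-case excess risk is at least $(1-o(1))\varphi^{-5/2}B\sigma$.*

**Proof. Step 1: Construction.** Fix a compactly supported $C^1$ density $\pi$ on $\mathbb R$ with mean zero, variance one and finite Fisher information $I_\pi\ge1$. We can make $I_\pi$ arbitrarily close to 1 by smoothly truncating the square root of the Gaussian density and rescaling.

Put $a=\varphi^{-1/2}$. Let $d\to\infty$ with $\sigma^2d\to0$, and put $\varepsilon=a\sigma\sqrt d\to0$. Let $G$ be a $k\times d$ matrix of independent entries with density $\pi$. With $f_1,\dots,f_d$ the basis vectors of $\mathbb R^d$, define
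$$p_m(\pm f_i)=\frac1{2d}\Big(1\pm\frac{\varepsilon\,(M^{1/2}G)_{mi}}{\theta_m}\Big).$$
These are probability distributions for small $\varepsilon$.

If $M\mathbf 1=0$, then $p$ is uniform on $\{\pm f_i\}$ for every $G$. In both cases of the lemma, any unlabeled data are thus independent of $G$. We condition on them and on the internal randomness, so that the learner is deterministic.

Let $Q=LM^{1/2}$, so that $\|Q\|=1$, and let $\mu=\varepsilon QG/d$. Since $\mathbb E_p\|Ux\|^2=\|U\|^2/d$, Taylor's formula gives
$$0\le R(U)-R(0)+\langle\mu,U\rangle\le\frac{KB^2}{2d}\qquad(U\in\mathcal G).\tag{18}$$
The ratio $\|\mu\|^2/(a\sigma)^2$ is an average of $d$ independent bounded variables of mean one. Hence
$$\mathbb E\|\mu\|^2=a^2\sigma^2,\qquad\mathbb E\|\mu\|=(a+o(1))\,\sigma.\tag{19}$$

**Step 2: The posterior mean.** Let $(m_t,x_t)_t$ be the labeled data, which take finitely many values, and let $\tilde\mu=\mathbb E[\mu\mid\text{data}]$. Define the joint score
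$$\Xi=\nabla_G\log\Big(\prod_{m,i}\pi(G_{mi})\prod_tp_{m_t}(x_t)\Big).$$
Integration by parts in $G_{ji}$ gives $\mathbb E[(\tilde\mu-\mu)_{ri}\,\Xi_{ji}]=\varepsilon Q_{rj}/d$. Multiplying by $Q_{rj}$ and summing over $r,j,i$, we get
$$\mathbb E\langle\tilde\mu-\mu,Q\Xi\rangle=\varepsilon.$$

Given $G$, the scores $\nabla_G\log p_{m_t}(x_t)$ are martingale differences, even when the $m_t$ are chosen adaptively. They are therefore orthogonal to each other and to the score of the prior. Moreover,
$$\|Q\,\nabla_G\log p_m(\pm f_i)\|^2=(1+O(\varepsilon))\,\varepsilon^2\,\frac{\|LMe_m\|^2}{\theta_m^2}.$$
By (17),
$$\mathbb E\|Q\Xi\|^2\le dI_\pi+(1+o(1))\frac{\varepsilon^2}{\sigma^2}=d\,(I_\pi+a^2+o(1)).$$
The Cauchy–Schwarz inequality now gives $\mathbb E\|\tilde\mu-\mu\|^2\ge a^2\sigma^2/(I_\pi+a^2+o(1))$. Subtracting this from $\mathbb E\|\mu\|^2$, we obtain
$$\mathbb E\|\tilde\mu\|^2\le(b^2+o(1))\,\sigma^2,\qquad b:=a\Big(1-\frac1{I_\pi+a^2}\Big)^{1/2}.\tag{20}$$

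**Step 3: Excess risk.** Take $d=\lceil\sigma^{-3/2}\rceil$, so that $1/d=o(\sigma)$. Compare $\hat U$ with $B\mu/\|\mu\|\in\mathcal G$. Since $\mathbb E\langle\mu,\hat U\rangle=\mathbb E\langle\tilde\mu,\hat U\rangle\le B\,\mathbb E\|\tilde\mu\|$, relations (18)–(20) give
$$\mathbb E\Big[R(\hat U)-\min_{\mathcal G}R\Big]\ge(a-b-o(1))\,B\sigma.$$
The worst case is at least this average over $G$.

As $I_\pi\downarrow1$, we have $b\to a^2/\sqrt{1+a^2}=\varphi^{-3/2}$. Finally, $\varphi^{-1/2}-\varphi^{-3/2}=\varphi^{-5/2}$. ∎

### Proof of Theorem 3

Theorem 5 gives the upper bound. For the lower bound, take the data-free $\lambda$ and
$$M=\sigma^{-2}\sum_{m:n_m>0}w_m(e_m-\lambda)(e_m-\lambda)^\top.$$
Then $M\mathbf 1=0$, $LM=M$ and $\operatorname{tr}M=1$. For $n_j>0$,
$$\sigma^2Me_j=w_j(e_j-\lambda)-\lambda_j\sum_{m:n_m>0}w_m(e_m-\lambda).$$
The last term vanishes: the sum is zero if all counts are positive, and $\lambda_j=0$ otherwise. The left side of (17) is therefore $\sigma^{-4}\sum_{j:n_j>0}w_j\|e_j-\lambda\|^2=\sigma^{-2}$, and Lemma 1 applies. ∎

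### Proof of Theorem 4

Theorems 1 and 5 give the upper bound. For the lower bound, write $r_m=\|e_m-\lambda^*\|$ and $F=F(\theta)$, and take
$$M=\frac1F\sum_{m:r_m>0}\frac{\theta_m}{r_m}(e_m-\lambda^*)(e_m-\lambda^*)^\top.$$
Again $M\mathbf 1=0$, $LM=M$ and $\operatorname{tr}M=1$.

If $r_j>0$, then
$$F\,Me_j=\frac{\theta_j}{r_j}(e_j-\lambda^*)-\lambda_j^*\,v(\lambda^*).$$
The last term vanishes, because either $v(\lambda^*)=0$ by (8), or $\lambda^*$ is a vertex other than $e_j$. If $r_j=0$, then $F\,Me_j=-v(e_j)$, which has norm at most $\theta_j$ by (8).

Thus $\|Me_j\|\le\theta_j/F$ for every class. However the $N$ classes are chosen, (17) holds with $\sigma=F/\sqrt N$, and Lemma 1 applies. ∎

### Proof of Theorem 6

Let $M$ be diagonal with $M_{mm}=\theta_m/(F_0\|Le_m\|)$, or $M_{mm}=0$ if $Le_m=0$. Then $\operatorname{tr}(LML^\top)=1$ and $\|LMe_m\|\le\theta_m/F_0$. Apply Lemma 1 with $n_U=0$ and $\sigma=F_0/\sqrt N$. ∎

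### Proof of Theorem 7

Only the lower bounds need proof. Use the matrices $M$ from the proofs of Theorems 3 and 4. In Steps 1 and 2 of Lemma 1, take $d=\lceil B/(b\sigma)\rceil$, with $b$ as in (20).

The marginal is uniform, and the vector of class probabilities at $x$ is $\theta+d\mu x$. Every function $g$ therefore satisfies
$$R(g)-R(0)=\mathbb E_p\big[\tfrac12\|g(x)\|^2-\langle g(x),d\mu x\rangle\big].$$
For the learner's output, the conditional mean of this quantity given the data is at least $-\frac d2\|\tilde\mu\|^2$. For the comparator $B\mu/\|\mu\|$, it equals $B^2/(2d)-B\|\mu\|$. By (19) and (20), the average excess risk is at least
$$aB\sigma-\frac{B^2}{2d}-\frac d2\,b^2\sigma^2-o(\sigma)=(a-b-o(1))\,B\sigma.$$
Let $I_\pi\downarrow1$ as before. ∎

### Proof of Theorem 8

Put $\alpha=\sigma/B$, let $U^*$ minimize $R$ over $\mathcal G$, and let $Y=\hat U-U^*/2$. Strong convexity of the objective gives
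$$\hat R(\hat U)-\hat R(U^*)\le\frac\alpha2\big(\|U^*\|^2-\|\hat U\|^2-\|\hat U-U^*\|^2\big)=\frac\alpha4\|U^*\|^2-\alpha\|Y\|^2.$$
Since $\bar R=R$, relation (6) gives
$$R(\hat U)-R(U^*)\le\frac{\alpha B^2}4-\alpha\|Y\|^2+\langle\xi,Y\rangle-\frac12\langle\xi,U^*\rangle\le\frac{\alpha B^2}4+\frac{\|\xi\|^2}{4\alpha}-\frac12\langle\xi,U^*\rangle.$$
The expectation of the right side is at most $\alpha B^2/4+\sigma^2/(4\alpha)=B\sigma/2$. ∎
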